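# A short convergence proof for discretized projection problems under b-convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlier and Dupuis proved the convergence of a discretization of quadratic projection problems over $b$-convex functions on a bounded convex domain. Their theorem concerns $b(x,y)=x\cdot y+f(x)g(y)$, where $f$ and $g$ are convex and $C^1$, $g$ is nonnegative and Lipschitz, and $\inf \nabla f\cdot\nabla g>-1$. We give a short, elementary proof under the same assumptions. The upper bound on the discrete minima comes from deleting the expensive contracts from a finite menu, compactness from two subgradient inequalities, and the lower bound from Fatou's lemma. Neither Young measures nor a density theorem for Lipschitz $b$-convex functions are needed.

**Keywords:** $b$-convexity constraint, principal-agent problem, discretization, finite menus.

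**Mathematics subject classification:** 49M25, 49J45, 90C25.

## 1 Introduction

In the principal-agent problem, incentive compatibility forces the utility of the agents to be $b$-convex, where $b$ is their valuation function. For bilinear $b$, as in the model of Rochet and Choné [11], this is ordinary convexity. Figalli, Kim and McCann [8] found conditions under which $b$-convex functions form a convex set. Building on their work, Carlier and Dupuis [3] proposed a numerical method for projecting onto this set. The method is justified by their main theorem [3, Theorem 6.5]: for the perturbations of the scalar product described in assumption **(B)** below, the discrete minimizers converge locally uniformly, and their slopes converge a.e. and in $L^2_{\rm loc}$. The grids only have to approximate the Lebesgue measure weakly.

Related results were known when slopes are bounded a priori. Ekeland and Moreno-Bromberg [6] treated the bilinear case on uniform grids, with gradients in a compact set. Stability with respect to the distribution of agents was proved in [8] for smooth $b$ and a bounded set of products. In [3] there is no such bound, and the proof, the only one we know in this generality, has three main ingredients. Lipschitz $b$-convex functions are shown to be dense in $H^1$ among the admissible ones. Limits of the discrete energies are identified by disintegrating a Young measure. Finally, local gradient bounds are obtained by adapting an argument of Carlier, Lachand-Robert and Maury [4].

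We keep the usual scheme of upper bound, compactness and lower bound, but dispense with these three ingredients. The truncation, which in [3] takes place in the continuum, is done directly on the grid. There it amounts to choosing from a finite menu, so that admissibility is automatic and no convergence of the truncated functions has to be proved. For compactness we only bound the value of the functions at one point at a time. The lower bound then follows from the pointwise convergence of subgradients. The same argument yields the existence of the continuous minimizer.

Several of the ideas come from earlier work. Deleting costly contracts is a device used in existence proofs by Monteiro and Page [10], Carlier [2], and Carlier and Zhang [5, Proposition 3.1]. In those papers the deletion lowers the cost; here it may raise it, but only by a small tail integral. Bounding a convex function through sample points in the surrounding orthants is in the spirit of the work of Seijo and Sen [13] on convex regression. The two facts from convex analysis that we use also underlie the elementary existence proof of Hart and Nisan [9]. Fatou's lemma for varying measures can be found in Serfozo [14] and in Feinberg, Kasyanov and Zadoianchuk [7]; we include the few lines that prove it.

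Section 2 describes the problem and rewrites its constraint in terms of contracts. Section 3 recalls the discretization and proves its convergence. No result of [3] is assumed.

## 2 The projection problem

Let $X$ be a nonempty bounded open convex subset of $\mathbb R^d$, and let $\lambda$ be the Lebesgue measure on $X$. Throughout, we make the assumption of [3, Theorem 6.5]:

**(B)** $b(x,y)=x\cdot y+f(x)g(y)$, where $f\in C^1(\overline X)$ and $g\in C^1(\mathbb R^d)$ are convex, $g$ is nonnegative and Lipschitz, and
$$\kappa:=\inf_{(x,y)\in X\times\mathbb R^d}\nabla f(x)\cdot\nabla g(y)>-1.$$

The Lagrangian is
$$L(x,t,p):=\frac{\alpha(x)}2|p-q_0(x)|^2+\frac{\beta(x)}2|t-u_0(x)|^2,$$
where $u_0,q_0,\alpha,\beta$ are continuous on $\overline X$ and $\alpha,\beta>0$ on $\overline X$. The letter $C$ denotes constants depending only on these data. In particular,
$$C^{-1}(1+t^2+|p|^2)\le 1+L(x,t,p)\le C(1+t^2+|p|^2).\tag{2.1}$$

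### 2.1 The constraint

We first compute the function $\Gamma_b$ that defines the constraint, following [3, section 4.1]. Fix $x\in X$ and $p\in\mathbb R^d$. The equation $\partial_xb(x,y)=p$ holds exactly when $y=p-s\nabla f(x)$ with $s$ a zero of
$$s\mapsto s-g(p-s\nabla f(x)).$$
This function has derivative at least $1+\kappa>0$ and equals $-g(p)$ at $0$. It thus has a unique zero $g_b(x,p)$, and
$$0\le g_b(x,p)\le \frac{g(p)}{1+\kappa}\le C(1+|p|).\tag{2.2}$$
Moreover $g_b(x,\cdot)$ is convex, since its epigraph is the convex set $\{(p,s): s\ge g(p-s\nabla f(x))\}$.

With $y$ the unique solution of $\partial_xb(x,y)=p$, set
$$\begin{aligned}\Gamma_b(x',x,p)&:=b(x',y)-b(x,y)\\&=p\cdot(x'-x)+g_b(x,p)\big[f(x')-f(x)-\nabla f(x)\cdot(x'-x)\big].\end{aligned}\tag{2.3}$$
The bracket is nonnegative. Therefore $\Gamma_b(x',x,p)\ge p\cdot(x'-x)$, and $\Gamma_b(x',x,\cdot)$ is convex on $\mathbb R^d$, hence continuous.

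Given $S\subset X$, a pair $(u,q):S\to\mathbb R\times\mathbb R^d$ is *admissible on $S$* if
$$u(x')-u(x)\ge\Gamma_b(x',x,q(x)),\qquad\forall (x',x)\in S^2.\tag{2.4}$$
This is a convex condition on $(u,q)$. When $S=X$, it implies that $u$ is convex and that $q(x)\in\partial u(x)$ for every $x$. Hence $q=\nabla u$ wherever $u$ is differentiable, which is almost everywhere.

The continuous problem is
$$\inf_{(u,q)\in K_b}J(u,q),\qquad J(u,q):=\int_XL(x,u(x),q(x))\,\mathrm d\lambda(x),\tag{2.5}$$
where $K_b$ is the set of pairs admissible on $X$ with $u\in C(X)\cap H^1(X)$ and $q\in L^2(X,\mathbb R^d)$. By (2.1), these are exactly the pairs admissible on $X$ for which $J$ is finite.

### 2.2 Contracts and menus

We call *contract* a function on $X$ of the form $\varphi=b(\cdot,y)-\pi$, with $y\in\mathbb R^d$ and $\pi\in\mathbb R$. Its *cost at $x$* is $L(x,\varphi(x),\nabla\varphi(x))$. By section 2.1, exactly one contract has value $t$ and gradient $p$ at $x$, namely $t+\Gamma_b(\cdot,x,p)$.

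Giving a pair $(u,q)$ on $S$ is therefore the same as assigning a contract $\varphi_x$ to each $x\in S$, through the relation $(u(x),q(x))=(\varphi_x(x),\nabla\varphi_x(x))$. In these terms, (2.4) reads
$$\varphi_{x'}(x')\ge\varphi_x(x'),\qquad\forall(x',x)\in S^2.\tag{2.6}$$

A *menu* is a finite nonempty set of contracts. If each $x\in S$ picks from a given menu a contract maximizing $\varphi(x)$, then (2.6) holds, however ties are broken. Thus **choosing from a menu always produces an admissible pair**. Taking a menu with one contract shows that $K_b\neq\emptyset$.

**Lemma 2.1.** *Assume* **(B)**. *There is a constant $A$ such that, for every $M\ge1$, a contract whose cost is at most $M$ at some point of $X$ has cost at most $AM$ at every point of $X$.*

*Proof.* Let $\varphi=t+\Gamma_b(\cdot,x,p)$ have cost at most $M$ at $x$. By (2.1) and (2.2), $|t|+|p|+g_b(x,p)\le C\sqrt M$. Since $X$, $f$ and $\nabla f$ are bounded, (2.3) gives $|\varphi|+|\nabla\varphi|\le C\sqrt M$ on $X$. We conclude by (2.1). □

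## 3 The discrete problem and its limit

### 3.1 Discretization

For $h>0$, let $X_h\subset X$ be a set of $N_h$ points, called nodes. As in [3], we only assume that
$$\lambda^h:=\frac{\lambda(X)}{N_h}\sum_{z\in X_h}\delta_z\overset{*}{\rightharpoonup}\lambda\qquad\text{as }h\to0.$$
Let $K_b^h$ be the set of pairs admissible on $X_h$. The discrete problem is
$$m^h:=\min_{(u,q)\in K_b^h}J^h(u,q),\qquad J^h(u,q):=\int_XL(x,u(x),q(x))\,\mathrm d\lambda^h(x).\tag{3.1}$$
This is a finite-dimensional projection onto a nonempty closed convex set, so it has a unique solution $(\overline u^h,\overline q^h)$. Assigning one fixed contract to all nodes shows that $m^h\le C$.

We extend the solution to $X$ by letting every $x\in X$ choose from the menu $\{\varphi_z:z\in X_h\}$ of its contracts:
$$\overline u^h(x):=\max_{z\in X_h}\varphi_z(x),\qquad \overline q^h(x):=\nabla\varphi_{z(x)}(x),\tag{3.2}$$
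where $z(x)$ is a maximizing node closest to $x$. This is the extension used in [3]. By (2.6) it leaves the values at the nodes unchanged, and by section 2.2 it is admissible on $X$.

### 3.2 Convergence

We use three textbook facts.

**(F1)** A pointwise bounded sequence of convex functions on $X$ has a locally uniformly convergent subsequence [12, Theorem 10.9].

**(F2)** Let convex functions $u_n$ converge to $u$ locally uniformly on $X$, and let $q_n(x)\in\partial u_n(x)$ for all $x$. Then the $q_n$ are uniformly bounded on compact sets, and $q_n(x_n)\to\nabla u(x)$ whenever $x_n\to x\in X$ and $u$ is differentiable at $x$ (see [12, Theorem 24.5]). Indeed, $r|q_n(x)|\le2\sup_{\overline B(x,r)}|u_n|$ when $\overline B(x,r)\subset X$, and cluster points of $q_n(x_n)$ are subgradients of $u$ at $x$. Taking a constant sequence, we see that every selection of $\partial u$ is continuous at almost every point.

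**(F3)** If $F:X\to\mathbb R$ is bounded and continuous at $\lambda$-almost every point, then $\int_XF\,\mathrm d\lambda^h\to\int_XF\,\mathrm d\lambda$. This is the portmanteau theorem [1, section 2] applied to the semicontinuous envelopes of $F$. It is available because $\lambda^h(X)=\lambda(X)$, so that $\lambda^h$ converges narrowly on $X$.

We start with the upper bound.

**Lemma 3.1.** *Assume* **(B)**. *For every $(u,q)\in K_b$, one has $\limsup_{h\to0}m^h\le J(u,q)$.*

*Proof.* Let $(\varphi_x)_{x\in X}$ be the contracts of $(u,q)$, and set $\ell(x):=L(x,u(x),q(x))$. The function $\ell$ is integrable, and continuous at almost every point by (F2). Fix $x_0\in X$ and take $M\ge\max(1,\ell(x_0))$ with $\lambda(\{\ell=M\})=0$. The last condition excludes only countably many $M$.

Offer to the nodes the menu
$$\{\varphi_z:\ z\in X_h\cup\{x_0\},\ \ell(z)\le M\}.$$
By (2.6), a node $x$ with $\ell(x)\le M$ may keep $\varphi_x$, at cost $\ell(x)$. Any other node picks a best contract in the menu, at cost at most $AM$ by Lemma 2.1. The resulting pair belongs to $K_b^h$, so
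$$m^h\le\int_XF\,\mathrm d\lambda^h,\qquad F:=\ell\,\mathbf 1_{\{\ell\le M\}}+AM\,\mathbf 1_{\{\ell>M\}}.$$
The function $F$ is independent of $h$, bounded, and continuous at almost every point. By (F3),
$$\limsup_{h\to0}m^h\le\int_XF\,\mathrm d\lambda\le J(u,q)+A\int_{\{\ell>M\}}\ell\,\mathrm d\lambda.$$
The last term tends to $0$ as $M\to\infty$. □

*Remark 3.2.* One cannot simply restrict $(u,q)$ to the nodes. Take $X=(0,1)$, $b(x,y)=xy$, $L=(t^2+p^2)/2$ and $u(x)=-x^{3/4}$. Then $(u,u')\in K_b$, but the nodes $N^{-4},1/N,\dots,(N-1)/N$ give $J^h(u,u')\ge9N/32$.

The next lemma provides compactness and the lower bound.

**Lemma 3.3.** *Assume* **(B)**. *Let $h_n\to0$, and let $(u_n,q_n)$ be admissible on $X$ with $J^{h_n}(u_n,q_n)\le E<\infty$. Then there is $(u,q)\in K_b$ such that, along a subsequence, $u_n\to u$ locally uniformly and*
$$J(u,q)\le\liminf_nJ^{h_n}(u_n,q_n).\tag{3.3}$$

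*Proof.* Write $\ell_n(x):=L(x,u_n(x),q_n(x))$.

*Compactness.* Fix $x\in X$. The $2^d$ open orthants with vertex $x$ meet $X$ in nonempty open sets. By (F3), there is $\delta>0$ such that each of these sets has $\lambda^{h_n}$-measure at least $\delta$ for large $n$. On one of them, say $O_n$, we have $q_n(x)\cdot(z-x)\ge0$ for all $z$: it suffices to match the signs of the coordinates of $q_n(x)$. The subgradient inequalities at $z$ and at $x$ then give
$$u_n(z)-\operatorname{diam}(X)\,|q_n(z)|\le u_n(x)\le u_n(z),\qquad\forall z\in O_n.$$
Hence $|u_n(x)|\le C(1+\ell_n(z))$ for $z\in O_n$, by (2.1). Integrating over $O_n$ against $\lambda^{h_n}$, we get $\delta|u_n(x)|\le C(\lambda(X)+E)$ for large $n$.

By (F1), we may pass to a subsequence converging locally uniformly to a convex function $u$. For each $x$, let $q(x)$ be a cluster point of $(q_n(x))_n$, which is bounded by (F2). Since $\Gamma_b(x',x,\cdot)$ is continuous, (2.4) passes to the limit, and $(u,q)$ is admissible on $X$.

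*Lower bound.* Set $\ell(x):=L(x,u(x),q(x))$ and
$$F_k(x):=\inf\{\ell_n(z)+k|z-x|:\ n\ge k,\ z\in X\}.$$
The function $F_k$ is Lipschitz, hence bounded, and $0\le F_k\le\ell_n$ for $n\ge k$. By (F3),
$$\int_XF_k\,\mathrm d\lambda\le\liminf_nJ^{h_n}(u_n,q_n).\tag{3.4}$$

Let $u$ be differentiable at $x$, and let $\varepsilon>0$. By (F2), $\ell_n(z)\to\ell(x)$ as $(n,z)\to(\infty,x)$. So there is $r>0$ such that $\ell_n\ge\ell(x)-\varepsilon$ on $B(x,r)$ for all large $n$. It follows that $F_k(x)\ge\min(\ell(x)-\varepsilon,kr)$ for large $k$. Thus $\liminf_kF_k\ge\ell$ a.e., and Fatou's lemma turns (3.4) into (3.3). In particular $J(u,q)<\infty$, so $(u,q)\in K_b$. □

We can now prove the theorem of Carlier and Dupuis [3, Theorem 6.5].

**Theorem 3.4.** *Assume* **(B)**, *with $X$ and $L$ as in section 2 and $\lambda^h\overset{*}{\rightharpoonup}\lambda$. Then (2.5) has a solution $(\overline u,\overline q)$, unique up to the values of $\overline q$ on a null set. Let $(\overline u^h,\overline q^h)$ be the solution of (3.1), extended by (3.2). As $h\to0$:*

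1. *$\overline u^h\to\overline u$ locally uniformly on $X$, and $m^h\to J(\overline u,\overline q)$;*
2. *$\overline q^h\to\overline q$ in $L^2_{\rm loc}$ and at every point where $\overline u$ is differentiable, hence almost everywhere.*

*Proof.* Since $K_b$ is convex and $L(x,\cdot,\cdot)$ is strictly convex, two solutions of (2.5) agree almost everywhere. Their first components, being continuous, agree everywhere.

Let $h_n\to0$. Since $m^h\le C$, Lemma 3.3 applies to $(\overline u^{h_n},\overline q^{h_n})$. Together with Lemma 3.1, it gives a pair $(u,q)\in K_b$ and a subsequence along which $\overline u^{h_n}\to u$ locally uniformly and
$$J(u,q)\le\liminf_nm^{h_n}\le\limsup_nm^{h_n}\le\inf_{K_b}J.$$
So $(u,q)$ solves (2.5), and these inequalities are equalities. As the sequence $(h_n)$ was arbitrary and the solution is unique, the first assertion follows.

Now apply (F2) along any sequence $h_n\to0$. The functions $\overline q^{h_n}$ are uniformly bounded on compact sets, and they converge to $\nabla\overline u=\overline q$ at every point where $\overline u$ is differentiable. This set of points has full measure and does not depend on the sequence. Dominated convergence completes the proof of the second assertion. □

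## References

[1] P. Billingsley. *Convergence of probability measures*. Wiley, New York, second edition, 1999.

[2] G. Carlier. A general existence result for the principal-agent problem with adverse selection. *J. Math. Econom.*, 35(1):129–150, 2001.

[3] G. Carlier and X. Dupuis. An iterated projection approach to variational problems under generalized convexity constraints. *Appl. Math. Optim.*, doi:10.1007/s00245-016-9361-5. Numbering refers to the preprint of April 26, 2016.

[4] G. Carlier, T. Lachand-Robert, and B. Maury. A numerical approach to variational problems subject to convexity constraint. *Numer. Math.*, 88(2):299–318, 2001.

[5] G. Carlier and K. S. Zhang. Existence of solutions to principal-agent problems with adverse selection under minimal assumptions. *J. Math. Econom.*, 88:64–71, 2020. arXiv:1902.06552.

[6] I. Ekeland and S. Moreno-Bromberg. An algorithm for computing solutions of variational problems with global convexity constraints. *Numer. Math.*, 115(1):45–69, 2010.

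[7] E. A. Feinberg, P. O. Kasyanov, and N. V. Zadoianchuk. Fatou's lemma for weakly converging probabilities. *Theory Probab. Appl.*, 58(4):683–689, 2014.

[8] A. Figalli, Y.-H. Kim, and R. J. McCann. When is multidimensional screening a convex program? *J. Econom. Theory*, 146(2):454–478, 2011.

[9] S. Hart and N. Nisan. Existence of optimal mechanisms for selling multiple goods: an elementary proof. arXiv:2601.01607, 2026.

[10] P. K. Monteiro and F. H. Page, Jr. Optimal selling mechanisms for multiproduct monopolists: incentive compatibility in the presence of budget constraints. *J. Math. Econom.*, 30(4):473–502, 1998.

[11] J.-C. Rochet and P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 66(4):783–826, 1998.

[12] R. T. Rockafellar. *Convex analysis*. Princeton University Press, Princeton, N.J., 1970.

[13] E. Seijo and B. Sen. Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.*, 39(3):1633–1657, 2011.

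[14] R. Serfozo. Convergence of Lebesgue integrals with varying measures. *Sankhyā Ser. A*, 44(3):380–402, 1982.
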